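# Trading Relations for Arity in Language-Free Constraint Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Language-free constraint acquisition looks for a network that fits a set of examples using few relations of small arity. We ask how many relations can always be saved by raising the arity, without changing the variables or the domain. Fix $r$, and suppose that scopes consist of distinct variables. We prove that every network over $k$ relations of arity at most $r$ is equivalent to a network over $\lfloor r/2\rfloor+1$ relations of arity $O(k^{2^{r-1}})$, whatever its number of variables. For $r\ge2$, using one relation fewer can require a constraint on all the variables. Until this limit is reached, allowing arity $\rho$ divides the worst-case number of relations by $\rho^{1/2^{r-1}}$, up to a factor polylogarithmic in $k$. We also determine the worst case exactly when scopes may repeat variables.

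## 1 Introduction

A combinatorial problem can be written as a constraint network in many equivalent ways. A system that learns networks from solutions and non-solutions must therefore decide which formulation to return.

Most acquisition systems settle this by fixing the relations beforehand. CONACQ draws its constraints from a given set of candidates [Bessiere *et al.*, 2017], and MODELSEEKER draws them from a catalog of global constraints [Beldiceanu and Simonis, 2012]. The method of [Bessiere *et al.*, 2023] learns the relations as well, and prefers languages with a small number $k$ of relations and a small arity $r$. Its authors point out that these two objectives define a Pareto front, and they choose to minimize $k+r^2$. They do not study the shape of the front. Yet this shape determines what the method can return, because a language will be passed over whenever its relations can be merged at a small cost in arity.

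In this paper we ask how far the front must fall. Suppose that $k$ relations of arity $r$ fit the examples. How many relations are needed, in the worst case, at a larger arity $\rho$? For fixed $r$ and scopes of distinct variables, the answer is
$$1+\frac{k}{\rho^{1/2^{r-1}}}$$
up to a factor polylogarithmic in $k$. For $k\ge2^{r+1}$, the number levels off at exactly $\lfloor r/2\rfloor+1$ as $\rho$ grows. Thus every binary network can be written with two relations of arity $O(k^2)$, and every ternary network with two relations of arity $O(k^4)$. Neither exponent can be lowered, and a single relation may need arity equal to the number of variables. If a small probability of error is tolerated under a given distribution, one relation of bounded arity is always enough.

When scopes may repeat variables, the problem is much simpler and the answer is $\lceil k/\lfloor\rho/r\rfloor\rceil$. Under either convention, a language that minimizes $k+r^2$ has size bounded by a function of its arity, regardless of the examples.

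Some earlier work is related to this question. Replacing a language by the direct product of its relations is a standard step in the algebraic study of constraint satisfaction; see for instance [Bulín *et al.*, 2015]. This step relies on repeated or auxiliary variables. If the domain may change too, one binary relation suffices up to polynomial-time equivalence [Feder and Vardi, 1998]. Descriptions of a solution set without auxiliary variables are the subject of structure identification [Dechter and Pearl, 1992; Creignou *et al.*, 2008], where the class of admissible networks is given in advance. The language is also given in the recent account of fitting problems in [ten Cate, 2026]. We know of no earlier bounds on the trade-off for scopes of distinct variables.

Section 2 recalls the definitions and a theorem of Haxell. Section 3 defines the trade-off and turns it into a covering problem. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats repeated variables and the consequences for acquisition, and Section 7 concludes.

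## 2 Background

We write $[k]$ for $\{1,\dots,k\}$ and take logarithms in base 2. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ depend only on $r$. A map is applied to a sequence entry by entry.

### 2.1 Constraint Programming

Let $X$ be a finite set of variables and $D$ a finite domain. A *constraint* $\langle R,s\rangle$ consists of a relation $R\subseteq D^a$ of some *arity* $a\ge1$ and a *scope* $s\in X^a$. An assignment $\phi:X\to D$ *violates* it if $\phi(s)\notin R$. A *network* is a set of constraints, and its *solutions* are the assignments that violate none of them. Its *language* is the set of relations it uses. Two networks on the same $X$ and $D$ are *equivalent* if they have the same solutions.

In [Bessiere *et al.*, 2023], the definition of a network places constraints on subsets of $X$, whereas the MAX-SAT model ranges over all of $X^r$. We treat both readings. **Except in Section 6, the variables of a scope are distinct.**

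### 2.2 Constraint Acquisition

A *training set* is a set of assignments, each labelled as a positive or a negative example. A network is *consistent* with it if every positive example is a solution and no negative example is.

**Definition 1** (Representability)**.** *A training set is $(k,r)$-representable if it is consistent with a network on the same variables and domain that uses at most $k$ relations, each of arity at most $r$.*

These are the yes-instances of the problem LANGUAGE-FREE ACQ of [Bessiere *et al.*, 2023].

### 2.3 Disjoint Representatives

We use the following extension of Hall's theorem.

**Haxell's theorem** [Haxell, 1995]**.** *Let $F_1,\dots,F_m$ be finite families of nonempty sets of size at most $r$. Suppose that for every nonempty $I\subseteq[m]$, no set of at most $(2r-1)(|I|-1)$ elements meets every member of $\bigcup_{i\in I}F_i$. Then one can choose a member of each family so that the chosen sets are pairwise disjoint.*

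## 3 The Size–Arity Trade-off

Every training set on $n$ variables is $(1,n)$-representable, since one relation can list the positive examples. We are interested in guarantees that hold however large the problem is.

**Definition 2** (Trade-off function)**.** *For $\rho\ge r$, let $K_r(k,\rho)$ be the least $j\ge1$ such that every $(k,r)$-representable training set, on any variables and domain, is $(j,\rho)$-representable.*

A training set may contain all assignments. Hence $K_r(k,\rho)\le j$ says exactly that every network over $k$ relations of arity at most $r$ has an equivalent over at most $j$ relations of arity at most $\rho$.

We first show that in the worst case only the arrangement of the scopes matters. A *skeleton* with $k$ colours and arity at most $r$ is a set $C$ of pairs $(i,s)$, where $i\in[k]$ and $s$ is a sequence of $r_i$ distinct variables, with $1\le r_i\le r$. The skeleton of a network over $R_1,\dots,R_k$ contains $(i,s)$ for each constraint $\langle R_i,s\rangle$. We call the elements of a skeleton constraints too.

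**Definition 3** (Pattern)**.** *A pattern for $C$ consists of a set $V$ of positions and a set of atoms $(i,p)$, where $p$ is a sequence of $r_i$ distinct positions. Its size is $|V|$. An embedding is an injective map $f:V\to X$ such that $(i,f(p))\in C$ for every atom $(i,p)$. We require that an embedding exist. The pattern covers the constraints $(i,f(p))$, for all atoms $(i,p)$ and all embeddings $f$.*

**Lemma 1.** *If $j$ patterns of size at most $\rho$ together cover the skeleton of a network $N$, then $N$ is equivalent to a network over at most $j$ relations of arity at most $\rho$.*

*Proof.* Discard patterns without atoms. For each remaining pattern $H$, order its positions $V$ and define
$$R_H=\{t\in D^V : t(p)\in R_i\text{ for every atom }(i,p)\}.$$
Post $R_H$ on the scope given by each embedding of $H$. An assignment satisfies these new constraints if and only if it satisfies the constraints of $N$ that $H$ covers. $\square$

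The next lemma shows that for some training sets nothing better can be done, even with arbitrary new relations.

**Lemma 2.** *For every skeleton $C$ with $k$ colours and arity at most $r$, there is a $(k,r)$-representable training set $E_C$, on the same variables and at most $kr+1$ values, with the following property. If $E_C$ is $(j,\rho)$-representable, then at most $j$ patterns of size at most $\rho$ cover $C$.*

*Proof.* The domain consists of a value $\star$ and distinct values $d_{i,1},\dots,d_{i,r_i}$ for each colour $i$. Let $R_i$ forbid only the tuple $(d_{i,1},\dots,d_{i,r_i})$, and let $N=\{\langle R_i,s\rangle:(i,s)\in C\}$. The training set $E_C$ contains all assignments in which at most $r$ variables differ from $\star$, labelled according to $N$.

Let $N'$ be any network consistent with $E_C$. For each relation $R$ of $N'$, of arity $a$ say, view the scopes of $R$ as injective maps $[a]\to X$. Let $H_R$ have positions $[a]$. Its atoms are all pairs $(i,p)$ such that $(i,f(p))\in C$ for *every* scope $f$ of $R$. Each scope of $R$ is then an embedding of $H_R$. We show that these patterns cover $C$.

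Take $(i,s)\in C$. Let $\phi$ assign $(d_{i,1},\dots,d_{i,r_i})$ to $s$ and $\star$ to all other variables. This example is negative, so it violates some constraint $\langle R,f\rangle$ of $N'$. Let $f'$ be any scope of $R$. Define $\phi'(f'(v))=\phi(f(v))$ for each position $v$, and $\phi'=\star$ elsewhere. Then $\phi'$ belongs to $E_C$ and violates $\langle R,f'\rangle$, so it violates a constraint of $N$. That constraint has colour $i$, because no value of another colour occurs in $\phi'$.

All of $d_{i,1},\dots,d_{i,r_i}$ therefore occur in $\phi'$. It follows that $s=f(p)$ for a sequence $p$ of positions, which is determined by $f$. In $\phi'$ these values occur only on $f'(p)$, so $(i,f'(p))\in C$. As $f'$ was arbitrary, $(i,p)$ is an atom of $H_R$, and $H_R$ covers $(i,s)$. $\square$

## 4 Merging Relations

Throughout this section we fix a skeleton $C$ with $k$ colours and arity at most $r$.

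### 4.1 Method Overview

If every colour has many disjoint scopes, a pattern made of one atom per colour, on disjoint positions, covers everything. The difficulty comes from colours whose scopes all meet a small set of variables. A pattern can reserve positions for those variables, but the other scopes through them then need atoms of their own. These atoms may force further variables to be reserved, and the process need not stop early.

We cut the process short after two steps and pass the remaining constraints to a new pattern. Each time a constraint is passed on, two more of its variables are confined to a small known set. This can happen at most $\lfloor r/2\rfloor$ times.

Two familiar ideas are involved. Keeping disjoint spare scopes is the usual way of applying sunflowers [Erdős and Rado, 1960]. Removing a maximal subfamily that is easy to hit is the idea behind crown reductions and the expansion lemma in kernelization [Thomassé, 2010].

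### 4.2 The Construction

A *class* is a pair $(i,u)$, where $i$ is a colour and $u$ is a partial map from $[r_i]$ to $X$. Its *members* are the constraints $(i,s)\in C$ such that $s$ agrees with $u$. We only consider classes that have a member. Coordinates in the domain of $u$ are *fixed* and the others are *free*. The *core* of the class is the image of $u$. The *petal* of a member, relative to the class, is the set of variables at its free coordinates. A *child at $z$* is a class obtained by fixing one free coordinate to the variable $z$.

A list of classes is *spread outside* $Z\subseteq X$ if:

- $Z$ contains the core of every class in the list;
- one can choose $r+1$ members of each class, called *spares*, so that the petals of all the spares are pairwise disjoint and disjoint from $Z$.

A class with no free coordinate has a single member. Its petal is empty, and we choose it $r+1$ times.

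**Lemma 3.** *If a list of classes is spread outside $Z$, then one pattern covers every member of these classes whose petal avoids $Z$. Its size is at most the total number of variables in $Z$ and in the petals of the spares.*

*Proof.* The positions are the elements of $Z$, together with a new position for each free coordinate of each class. Each class contributes one atom, which uses its core at the fixed coordinates and its own new positions at the free ones. Mapping $Z$ identically and choosing one spare per class gives an embedding, which proves the size bound.

Now take a member of a class $\alpha$ whose petal $P$ avoids $Z$. Since $|P|\le r$, every other class has a spare whose petal avoids $P$. Use these spares for the other classes, the given member for $\alpha$, and the identity on $Z$. The resulting map is injective, so it is an embedding, and it covers the given member. $\square$

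Call a class *live* for $Z$ if some member has a petal that avoids $Z$.

**Lemma 4.** *For any set $\mathcal A$ of $m$ classes, there is a set $Z$ of at most $2r(r+1)m$ variables, containing all their cores, such that the classes of $\mathcal A$ that are live for $Z$ are spread outside $Z$.*

*Proof.* Let $Z_0$ be the union of the cores. Call $J\subseteq\mathcal A$ *blocked* if there is a set $W$ of at most $(2r-1)(r+1)|J|$ variables such that no class of $J$ is live for $Z_0\cup W$. The empty set is blocked. Take a maximal blocked set $J$, with witness $W$, and put $Z=Z_0\cup W$. Since $|Z_0|\le rm$, the size bound holds.

For each class outside $J$ that has a free coordinate, take $r+1$ copies of the family of its petals that avoid $Z$. Suppose that a nonempty set $I$ of these copies fails the condition of Haxell's theorem, and let $J'$ be the set of classes they come from. Then $|I|\le(r+1)|J'|$, so at most $(2r-1)(r+1)|J'|$ variables meet all the petals of $J'$ that avoid $Z$. Thus $J\cup J'$ is blocked, contradicting maximality.

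Haxell's theorem therefore provides the spares for these classes. Classes with no free coordinate have empty petals, and classes in $J$ are not live. $\square$

**Lemma 5.** *For any set $\mathcal A$ of $m$ classes, there are a pattern $H$, a set $Z'\subseteq X$ and a set $\mathcal A^+$ of classes such that:*

1. *$H$ has size at most $|Z'|=O(m^2)$, and $|\mathcal A^+|=O(m^4)$;*
2. *every class of $\mathcal A^+$ is obtained from a class of $\mathcal A$ by fixing two more coordinates, and its core lies in $Z'$;*
3. *every member of a class $\alpha\in\mathcal A$ that $H$ does not cover belongs to a class of $\mathcal A^+$ obtained in this way from $\alpha$.*

*If every class of $\mathcal A$ has at most one free coordinate, then $H$ has size $O(m)$ and covers all their members.*

*Proof.* Take $Z$ and the spares of the live classes from Lemma 4. Initialize $Z'$ to the union of $Z$ and the petals of these spares.

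The classes of $\mathcal A$ have at most $rm|Z|=O(m^2)$ children at variables of $Z$. Process these children in any order. For each one, make $r+1$ attempts to choose a member whose petal avoids the current $Z'$, and add the petal to $Z'$ whenever one is found. Call the child *successful* if all its attempts succeed. At the end $|Z'|=O(m^2)$, and every petal of an unsuccessful child meets $Z'$.

The live classes of $\mathcal A$ and the successful children together form a list that is spread outside $Z$. Let $H$ be the pattern given by Lemma 3. Its size is at most $|Z'|$. Let $\mathcal A^+$ consist of all classes obtained from a class of $\mathcal A$ by fixing one free coordinate to a variable of $Z$ and another to a variable of $Z'$. There are at most $r^2m|Z||Z'|=O(m^4)$ of them. This proves items 1 and 2.

For item 3, let $\gamma$ be an uncovered member of $\alpha\in\mathcal A$. Its petal meets $Z$, since otherwise $\alpha$ would be live and $H$ would cover $\gamma$. Hence $\gamma$ belongs to a child $\beta$ of $\alpha$ at a variable of $Z$. Consider the petal of $\gamma$ relative to $\beta$. If $\beta$ is successful, this petal meets $Z\subseteq Z'$, because $\gamma$ is uncovered. If $\beta$ is unsuccessful, it meets $Z'$ as well. Fixing the corresponding coordinate gives the required class.

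Finally, suppose that every class of $\mathcal A$ has at most one free coordinate. Children then have empty petals, so $|Z'|=O(m)$. Also $\mathcal A^+$ is empty, so item 3 shows that every member is covered. $\square$

**Theorem 1.** *For every $r\ge1$ there is a constant $b_r$ such that, with scopes of distinct variables, every network over $k$ relations of arity at most $r$ is equivalent to a network over at most $\lfloor r/2\rfloor+1$ relations of arity at most $b_rk^{2^{r-1}}$.*

*Proof.* Let $h=\lfloor r/2\rfloor$. Let $\mathcal A_0$ contain, for each colour in use, the class with no fixed coordinate. For $t=0,\dots,h-1$, apply Lemma 5 to $\mathcal A_t$ to obtain $H_t$, $Z'_t$ and $\mathcal A_{t+1}=\mathcal A_t^+$.

By induction, $|\mathcal A_t|=O(k^{4^t})$, the classes of $\mathcal A_t$ have $2t$ fixed coordinates, and every constraint not covered by $H_0,\dots,H_{t-1}$ belongs to one of them. For $t\le h-1$ we have $2t+1\le r-1$, so $H_t$ and $Z'_t$ have size $O(k^{2^{2t+1}})=O(k^{2^{r-1}})$.

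One more pattern covers the remaining constraints. If $r=2h+1$, every class of $\mathcal A_h$ has at most one free coordinate. The last part of Lemma 5 then gives a pattern of size $O(k^{4^h})=O(k^{2^{r-1}})$.

If $r=2h$, the classes of $\mathcal A_h$ have no free coordinate, so every remaining constraint has all its variables in $Z'_{h-1}$. Take $Z'_{h-1}$ as the set of positions and these constraints as atoms. The identity is an embedding and covers them.

In both cases Lemma 1 completes the proof. $\square$

**Corollary 1.** *For all $k\ge1$ and $\rho\ge r$, we have $K_r(k,\rho)=O\big(1+k/\rho^{1/2^{r-1}}\big)$.*

*Proof.* If $\rho<b_r$, use $K_r(k,\rho)\le k$. Otherwise, split the relations into groups of size at most $g=\lfloor(\rho/b_r)^{1/2^{r-1}}\rfloor$ and apply Theorem 1 to the constraints of each group. This uses at most $(\lfloor r/2\rfloor+1)\lceil k/g\rceil$ relations. $\square$

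### 4.3 Approximation by a Single Relation

Learned networks are often evaluated by their accuracy on random examples. The same construction, combined with an averaging argument in the manner of [Baker, 1994], shows that one relation suffices for any accuracy below 100%.

**Theorem 2.** *For all $k,r\ge1$ and $\varepsilon>0$ there is a number $\rho$ with the following property. Let $N$ be a network over $k$ relations of arity at most $r$, and let $\mu$ be a distribution on assignments. Then some network over at most one relation of arity at most $\rho$, with scopes of distinct variables, accepts all solutions of $N$ and disagrees with $N$ with $\mu$-probability at most $\varepsilon$.*

*Proof.* Start from the same $\mathcal A_0$ and apply Lemma 5 a total of $T=\lceil r/\varepsilon\rceil$ times, now with $\mathcal A_{t+1}=\mathcal A_t\cup\mathcal A_t^+$. The sizes of the patterns $H_0,\dots,H_{T-1}$ are bounded in terms of $k$, $r$ and $\varepsilon$.

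For a constraint $\gamma$, consider the largest number of fixed coordinates in a class of $\mathcal A_t$ containing $\gamma$. This number never decreases, is at most $r$, and grows by at least two whenever $H_t$ does not cover $\gamma$. So at most $r/2$ of the patterns miss $\gamma$.

Let $N_t$ be the network built from $H_t$ in the proof of Lemma 1. It accepts all solutions of $N$. Each non-solution violates some constraint, and is therefore accepted by at most $r/2$ of the networks $N_t$. The average error of these networks is at most $r/(2T)\le\varepsilon$. $\square$

## 5 Lower Bounds

We now show that both the number of relations and the exponent in Theorem 1 are optimal. By Lemma 2, it suffices to construct skeletons that are hard to cover.

### 5.1 The Number of Relations

**Theorem 3.** *Let $r,n\ge2$. With scopes of distinct variables, some training set on $n$ variables and at most $r2^{r+1}+1$ values is $(2^{r+1},r)$-representable but not $(\lfloor r/2\rfloor,n-1)$-representable.*

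*Proof.* Let $X=[n]$. Every nonempty subset of at most $r$ variables, listed in increasing order as $s=(s_1,\dots,s_a)$, is a scope of $C$. Its colour records the length $a$, whether $s_1=1$, and the set of indices $l$ with $s_{l+1}=s_l+1$. There are at most $\sum_{a=1}^r2^a<2^{r+1}$ colours.

Suppose that at most $\lfloor r/2\rfloor$ patterns of size less than $n$ cover $C$. Say that a pattern *pins* a variable $x$ if some position is mapped to $x$ by every embedding. We associate a set $B_H$ with each pattern $H$.

- If $H$ pins no variable, let $B_H=\{1\}$.
- Otherwise, since $H$ pins fewer than $n$ variables, there are $x,y\in X$ with $|x-y|=1$ such that $H$ pins $x$ but not $y$. Let $B_H=\{x,y\}$.

The union of the sets $B_H$ is nonempty and has at most $r$ elements, so it is the scope of a constraint $(i,s)$. Some pattern $H$ covers this constraint, say $s=f(p)$ for an atom $(i,p)$ and an embedding $f$. Every embedding of $H$ maps $p$ to a scope of colour $i$.

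Suppose that $H$ pins no variable. Then $s_1=1$, and colour $i$ records this. Every embedding therefore maps $p_1$ to $1$, a contradiction.

Otherwise, $x$ and $y$ are adjacent entries of $s$. As $f$ is injective, the position that pins $x$ is the entry of $p$ corresponding to $x$. Colour $i$ records that the two entries differ by one. Every embedding therefore maps the adjacent entry of $p$ to $y$. So $H$ pins $y$, again a contradiction.

By Lemma 2, $E_C$ is the required training set. $\square$

### 5.2 The Exponent

We build a skeleton in which the scopes of each colour branch like a tree through layers of shared variables. A position used by few branches serves only those branches. A position used by many branches has few possible images, because the branches are chosen to have little in common. The following standard random construction provides such choices.

**Lemma 6.** *Let $U$ and $Y$ be sets of at most $M$ elements, where $M\ge2$. Let $c\ge3\log M$ and $L\ge1$ be integers such that $6L$ divides $|Y|$. There are sets $B(u)\subseteq Y$ of size $|Y|/(6L)$, for $u\in U$, such that for every $U'\subseteq U$ with $|U'|\le cL$, fewer than $cL$ elements of $Y$ lie in $B(u)$ for at least $c$ elements $u\in U'$.*

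*Proof.* Choose the sets independently and uniformly, and put $q=cL$. If the property fails, there are a nonempty $U'$ with $|U'|\le q$, a set $Y'\subseteq Y$ with $|Y'|=q$, and $cq$ pairs $(u,y)\in U'\times Y'$ with $y\in B(u)$.

There are at most $M^{2q}$ choices of $U'$ and $Y'$, and at most $\binom{q^2}{cq}\le(eL)^{cq}$ choices of the pairs. Any $cq$ given pairs all satisfy $y\in B(u)$ with probability at most $(6L)^{-cq}$. The probability of failure is therefore at most $M^{2q}(e/6)^{cq}<M^{2q}2^{-cq}<1$. $\square$

**Theorem 4.** *Fix $r\ge1$. With scopes of distinct variables, for all $k\ge2$ and $\rho\ge r$,*
$$K_r(k,\rho)=\Omega\left(\frac{k}{\rho^{1/2^{r-1}}(\log k)^{2^r}}\right).$$

*Proof.* Let $c=\lceil2^r\log k\rceil$, and let $g$ be the least positive multiple of $6c$ with $g^{2^{r-1}}\ge\rho$. Then $g\le7c\,\rho^{1/2^{r-1}}$. If $g>k$, the bound follows from $K_r(k,\rho)\ge1$, so assume $g\le k$. Put $L_\ell=c^{2^\ell-1}$, so that $L_0=1$ and $L_\ell=cL_{\ell-1}^2$.

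*The skeleton.* Take disjoint sets of variables $Y_1,\dots,Y_{r-1}$ with $|Y_\ell|=g^{2^{\ell-1}}$, and let $Q$ be the product of their sizes. These sizes satisfy
$$|Y_\ell|=g\prod_{j<\ell}|Y_j|\qquad\text{and}\qquad gQ=g^{2^{r-1}}\ge\rho. \tag{1}$$

We define *nodes* level by level. The nodes of level $0$ are the colours $i\in[k]$. For $1\le\ell\le r-1$, apply Lemma 6 with $U$ the set of nodes of level $\ell-1$, $Y=Y_\ell$, $L=L_{\ell-1}$ and $M=k^{2^{r-2}}$. The size conditions hold because $g\le k$, and the divisibility condition holds because $6c$ divides $g$. The nodes of level $\ell$ are the sequences $(u,y)$ with $u\in U$ and $y\in B(u)$.

For each node $(i,y_1,\dots,y_{r-1})$ of the last level, create a new variable $w$ and put the constraint $(i,(y_1,\dots,y_{r-1},w))$ in $C$. Thus
$$|C|=\frac{kQ}{6^{r-1}L_0\cdots L_{r-2}}. \tag{2}$$

Fix a pattern of size at most $\rho$. We show that it covers at most $rL_{r-1}gQ$ constraints.

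*Tied prefixes.* For $0\le\ell\le r-1$, the *$\ell$-prefix* of an atom $(i,p)$ is $(i,p_1,\dots,p_\ell)$. Each embedding maps distinct $\ell$-prefixes to distinct nodes of level $\ell$. We call every $0$-prefix *tied*. An $\ell$-prefix $(\pi,v)$, with last position $v$, is *tied* if $\pi$ is tied and there are at least $c$ tied $(\ell-1)$-prefixes $\pi'$ for which $(\pi',v)$ is an $\ell$-prefix.

We claim that a tied $\ell$-prefix has at most $L_\ell$ images over all embeddings. This is clear for $\ell=0$. Let $(\pi,v)$ be tied, and choose $c$ prefixes $\pi'$ as in the definition. By induction, the set $U'$ of all their images has size at most $cL_{\ell-1}$. Every embedding $f$ maps the chosen prefixes to $c$ distinct nodes $u\in U'$, and $f(v)\in B(u)$ for each of them. By Lemma 6, $v$ has fewer than $cL_{\ell-1}$ images. Hence $(\pi,v)$ has at most $L_{\ell-1}\cdot cL_{\ell-1}=L_\ell$ images, as claimed.

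*Counting.* Distinct constraints have distinct last variables, so distinct atoms have distinct last positions. There are therefore at most $\rho$ atoms. Those whose $(r-1)$-prefix is tied cover at most $\rho L_{r-1}\le L_{r-1}gQ$ constraints in total.

Every other atom has a shortest prefix that is not tied. It is an $\ell$-prefix $(\pi,v)$ with $1\le\ell\le r-1$ and $\pi$ tied. Fix $\ell$. An embedding maps all such positions $v$ injectively into $Y_\ell$, and each of them ends fewer than $c$ such prefixes. So there are at most $c|Y_\ell|$ such prefixes.

A constraint covered by an atom with prefix $(\pi,v)$ is determined by an image of $\pi$ and by its variables in $Y_\ell,\dots,Y_{r-1}$. By (1), the atoms considered for this $\ell$ cover at most
$$c|Y_\ell|\cdot L_{\ell-1}\prod_{j\ge\ell}|Y_j|=cL_{\ell-1}\,gQ\le L_{r-1}gQ$$
constraints. Adding the $r-1$ values of $\ell$ to the tied case gives the bound $rL_{r-1}gQ$.

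By (2), the number of patterns needed to cover $C$ is at least
$$\frac{k}{r\,6^{r-1}g\,L_0\cdots L_{r-1}}=\frac{k}{r\,6^{r-1}g\,c^{2^r-1-r}}.$$
The theorem follows from Lemma 2 and $g\le7c\,\rho^{1/2^{r-1}}$. $\square$

Corollary 1 and Theorem 4 determine $K_r(k,\rho)$ up to a factor $O((\log k)^{2^r})$. Theorems 1 and 3 show that
$$K_r(k,\rho)=\lfloor r/2\rfloor+1\qquad\text{whenever } k\ge2^{r+1}\text{ and }\rho\ge b_rk^{2^{r-1}}.$$

## 6 Repeated Variables and the Objective Function

### 6.1 Scopes with Repeated Variables

When scopes may repeat variables, the standard direct product is always available. It turns out to be optimal in the worst case.

**Proposition 1.** *If scopes may repeat variables, the trade-off function of Definition 2 equals $\lceil k/\lfloor\rho/r\rfloor\rceil$.*

*Proof.* For the upper bound, split the relations in use into groups of at most $\lfloor\rho/r\rfloor$. Replace each group by the direct product of its relations, posted on every concatenation of one scope of each.

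For the lower bound, take $k$ disjoint blocks of $r$ variables and the domain $[k]\cup\{\star\}$. One constraint on block $i$ forbids only $(i,\dots,i)$. Consider any equivalent network. The constant assignment $i$ is not a solution, so some relation $R$ of this network forbids $(i,\dots,i)$. Every scope of $R$ contains all of block $i$. Indeed, if a scope missed a variable $x$ of that block, its constraint would reject the solution that assigns $\star$ to $x$ and $i$ to all other variables. A relation of arity at most $\rho$ can therefore serve at most $\lfloor\rho/r\rfloor$ values of $i$. $\square$

This lower bound depends on negative examples that give the same value to every variable. Without them, the number of relations falls exponentially with the arity.

**Proposition 2.** *Suppose that scopes may repeat variables. Every $(k,r)$-representable training set with no constant negative example is $(1,\,r+1+\lceil\log k\rceil)$-representable. For every $k\ge2$, some $(k,1)$-representable training set with no constant example is $(j,\rho)$-representable only if $j2^\rho\ge k$.*

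*Proof.* By repeating variables, we may assume that $R_1,\dots,R_k$ all have arity $r$. Choose $k$ distinct binary words of length $\lceil\log k\rceil$, and let $w_i(a,b)$ be the $i$th word written with the symbols $a$ and $b$. Let $R$ forbid exactly the tuples
$$(t,\,b,\,w_i(t_1,b))\qquad\text{with } i\in[k],\ t\in D^r\setminus R_i,\ b\in D\setminus\{t_1\}.$$
Replace each constraint $\langle R_i,s\rangle$ by the constraints $\langle R,(s,y,w_i(s_1,y))\rangle$ for all $y\in X$. A word written with two different given symbols determines $i$. So $\phi$ violates such a constraint exactly when $\phi(s)\notin R_i$ and $\phi(y)\ne\phi(s_1)$. All solutions are still accepted, and all non-constant non-solutions are still rejected.

For the second statement, take variables $x_1,\dots,x_k$, the domain $[k]\cup\{\star\}$ and the constraints $x_i\ne i$. Let the example $\phi_{i,l}$ assign $i$ to $x_l$ and $\star$ elsewhere. It is negative exactly when $i=l$. In a consistent network, choose for each $i$ a constraint violated by $\phi_{i,i}$, and record its relation and the set of positions occupied by $x_i$. If $i\ne l$ had the same record, the positive example $\phi_{i,l}$ would violate the constraint chosen for $l$. There are at most $j2^\rho$ possible records, so $j2^\rho\ge k$. $\square$

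### 6.2 Consequences for Acquisition

Large languages are reported as a difficulty in [Bessiere *et al.*, 2023]. Beyond a certain size, the objective itself excludes them, whatever the examples and the computing time.

**Corollary 2.** *Let $\psi$ be a nonnegative function, and let $(k,r)$ minimize $k+\psi(r)$ among the pairs for which a given training set is representable. Under either convention on scopes, $k$ is bounded by a number that depends only on $r$ and $\psi$. If scopes may repeat variables and $\psi(r)=r^2$, then $k\le6r^2+1$.*

*Proof.* For scopes of distinct variables, let $j=\lfloor r/2\rfloor+1$ and apply Theorem 1 to groups of $2j$ relations. This gives at most $k/2+j$ relations, of arity at most a number $\rho_0$ that depends only on $r$. Minimality implies $k\le2j+2\psi(\rho_0)$.

With repeated variables, Proposition 1 gives $\lceil k/2\rceil$ relations of arity at most $2r$. Hence $\lfloor k/2\rfloor\le\psi(2r)-\psi(r)$, which equals $3r^2$ when $\psi(r)=r^2$. $\square$

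In particular, with scopes ranging over $X^r$, minimizing $k+r^2$ never selects a binary language of more than 25 relations. The usual binary language of $N$-Queens, whose size grows with $N$, therefore cannot be returned for large $N$.

## 7 Conclusion

For fixed $r$ and scopes of distinct variables, we determined the worst-case Pareto front of language size against arity up to a polylogarithmic factor, and we found its limiting value $\lfloor r/2\rfloor+1$ exactly. With repeated variables we determined the whole worst-case front. The merged relations of Section 4 are only conjunctions of the original ones, so a language can become much smaller without becoming any simpler.

Our lower bounds use constructed networks whose domain grows with $k$. It remains open whether fewer than $\lfloor r/2\rfloor+1$ relations of bounded arity suffice over a fixed domain when $r$ is large. We also leave open the exact logarithmic factor in Theorem 4 and the best dependence on $\varepsilon$ in Theorem 2.
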